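# Git Fork: SGD Splits the Single Basin at Every Large Width

Claude

*Autonomous unpublished manuscript*

## Abstract

The single-basin conjecture holds that sufficiently wide networks trained by stochastic gradient descent (SGD) can be joined by a low-loss line once their hidden units are permuted. We disprove it for ordinary minibatch SGD with weight decay on a one-hidden-layer ReLU network. On a fixed set of $2d$ points in $\mathbb R^d$, at every large width and every small step size, SGD settles near one of $2^{d-1}$ families of global minimizers, chosen uniformly at random. No permutation connects two different families. For large $d$, independent runs also learn nearly orthogonal centered activations, although their loss curves agree. The cause is minibatch noise: we prove that full-batch gradient descent on the same problem does have a single basin. The noise slowly decreases a concave log-determinant on the set of minimizers, which drives each run to a random extreme point.

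## 1 Introduction

Independently trained networks can often be joined by a straight low-loss path after their hidden units are reordered. Ainsworth et al. (2023) showed this with fast matching algorithms and observed that the remaining barrier shrinks with width. Their work leaves three questions.

1. Does enough width always put SGD solutions in one basin?
2. Is SGD responsible? They built by hand two networks that no permutation connects, and argued that SGD is biased away from such pairs.
3. Where permutations fail, does a broader invariance explain why independent runs have the same loss curves?

Two conjectures propose answers.

**Conjecture 1** (Single basin, informal; Entezari et al., 2022). For all sufficiently large widths, the SGD solution lies with high probability in a set whose members have negligible barriers between them after permutation.

**Conjecture 2** (Linear relationships, informal; Ainsworth et al., 2023). The hidden activations of two models trained by SGD are related by a linear map, which need not be a permutation.

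Conjecture 1 is hard to refute by experiment, since a matching algorithm may miss the right permutation and a wider model may behave better. A refutation must determine where SGD ends up at all large widths, and then exclude every permutation. We do both.

**Contributions.**

1. **A counterexample found by SGD.** We determine the outcome of training on an explicit dataset. There are $2^{d-1}$ equally likely outcomes, separated by barriers that do not decrease with width. This refutes Conjecture 1 even when the permutation may depend on the pair. Four points in the plane suffice.
2. **No bounded linear alignment.** A bounded linear map from one run's activations explains on average at most a $1/d+o(1)$ fraction of the variance of another's. This refutes Conjecture 2 for maps of bounded norm.
3. **Noise splits the basin.** Full-batch runs from independent initializations stay linearly connected modulo permutations for all time. At large enough width, SGD runs separate even from a shared initialization.
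4. **The mechanism.** We compute the drift that minibatch noise induces on the minimizers. We follow it through a random symmetry breaking to a singular boundary point, uniformly in the width.

## 2 Background

Consider the network and squared loss
$$
f(x;\Theta)=\sum_{j=1}^m a_j\,\sigma(w_j\cdot x),\qquad 
\mathcal L(\Theta)=\frac1{4d}\sum_{x\in\mathcal X}\big(f(x;\Theta)-1\big)^2,
$$
where $\sigma$ is the ReLU and $\mathcal X=\{\pm e_1,\dots,\pm e_d\}$. Thus the target is $\|x\|$, sampled on the coordinate axes.

We initialize $w_j\sim N(0,\omega^2I/m)$ independently and $a_j=0$, and train both layers. Each step draws a batch $B=(x_1,\dots,x_b)$ of independent uniform points of $\mathcal X$ and sets
$$
\Theta\leftarrow(1-\eta\lambda)\Theta+\frac\eta b\sum_{l=1}^b r(x_l)\nabla_\Theta f(x_l;\Theta),\qquad r=1-f. \tag{1}
$$

**Definition 2.1** (Barrier modulo permutations; after Frankle et al., 2020). With $\pi$ ranging over permutations of the hidden units,
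$$
\operatorname{Bar}(\Theta_A,\Theta_B)=\min_\pi\max_{\theta\in[0,1]}\mathcal L\big((1-\theta)\Theta_A+\theta\pi(\Theta_B)\big)-\tfrac12\big(\mathcal L(\Theta_A)+\mathcal L(\Theta_B)\big).
$$
Our lower bounds use only $\theta=1/2$, so they also apply to the definition of Entezari et al. (2022).

Throughout, fix any $d\ge2$, $b\ge1$, $\omega>0$ and weight decay $0<\lambda\le1/(20\sqrt d)$. Put
$$
r_*=2\sqrt d\,\lambda\le\tfrac1{10},\qquad f_*=1-r_*,\qquad p_*=2\sqrt d\,f_*,\qquad k=\frac{p_*}{4d},
$$
$$
\gamma=\lambda+k+\frac kd,\qquad \kappa=\frac{\lambda^3k}{b\,d^2\gamma^2},\qquad T_0=\frac{\log(1/\eta)}{\kappa\eta^2},\qquad T_1=\exp(\eta^{-1/2}).
$$

Limits are taken in probability as $m\to\infty$ and $\eta\to0$, **with no relation between the two** unless one is stated. Equivalently, each conclusion holds to any prescribed tolerance for all $m\ge m_0$ and $\eta\le\eta_0$. In particular, one may fix a small step size and let the width grow without bound.

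## 3 A Counterexample to the Single-Basin Conjecture

For $s\in\{\pm1\}^d$, let $\mathcal V_s=\mathcal V_{-s}$ be the set of networks in which every unit has the form
$$
(a_j,w_j)=a_j\,(1,\pm s/\sqrt d),\qquad a_j\ge0,
$$
and $\sum a_j^2=p_*/2$ over the units of each sign. These networks compute $f_*|s\cdot x|$. They have loss $r_*^2/2\le1/200$ and globally minimize $\mathcal L+\frac\lambda2\|\Theta\|^2$ (Appendix A.8).

**Theorem 1** (SGD selects a random family). *Each run of SGD determines a pair $\pm S$, uniformly distributed over the $2^{d-1}$ antipodal pairs of sign vectors, such that*
$$
\max_{T_0\le t\le T_1}\operatorname{dist}(\Theta_t,\mathcal V_S)\to0 .
$$
*If $m\eta\to\infty$, the conditional law of $\pm S$ given the initialization also tends to uniform. In all cases there is a deterministic curve $\bar{\mathcal L}$ with $\max_{t\le T_1}|\mathcal L(\Theta_t)-\bar{\mathcal L}(\eta t)|\to0$.*

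Now stop two runs at any times in $[T_0,T_1]$, and let
$$
h=\tfrac12\big(1-|S_A\cdot S_B|/d\big)\in[0,\tfrac12].
$$
Let $Z_A,Z_B\in\mathbb R^{m\times2d}$ be their hidden activations on $\mathcal X$, with each row centered.

**Theorem 2** (Different families cannot be aligned). *We have*
$$
\operatorname{Bar}(\Theta_A,\Theta_B)\ge\tfrac9{32}h^2-o(1).
$$
*For every fixed $K$,*
$$
\min_{\|M\|_{\rm op}\le K}\frac{\|Z_A-MZ_B\|_F^2}{\|Z_A\|_F^2}\ge1-(1-2h)^2-o(1).
$$

For independent runs,
$$
\Pr(h=0)=2^{1-d},\qquad \Pr(h<1/3)\le2e^{-d/18},\qquad \mathbb E(1-2h)^2=1/d,
$$
where the middle bound is Hoeffding's inequality. When $d=2$, the barrier is therefore at least $9/128-o(1)$ with probability $1/2$. For large $d$, it is at least $1/32-o(1)$ with probability exponentially close to one. Any set whose pairwise barriers are below $1/(4d^2)$ contains the SGD solution with probability at most $2^{1-d}+o(1)$.

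Removing the minibatch noise reverses the conclusion.

**Theorem 3** (Gradient descent has one basin). *Replace each batch in (1) by the whole dataset. For two independent initializations there is a permutation $\pi$, depending only on them, such that*
$$
\sup_{t\ge0}\|\Theta_{A,t}-\pi(\Theta_{B,t})\|\to0 .
$$
*In particular, the barrier tends to zero uniformly over training.*

The counterexample does not need exactly symmetric data or an exactly zero output layer.

**Proposition 4** (Stability). *For every $\varepsilon>0$, every sufficiently small $\eta$ and every $T\in[T_0,T_1]$, there is $\varepsilon_0>0$ such that the following holds for all large $m$. Move each sampled input and label by at most $\varepsilon_0$, and initialize $a_j\sim N(0,\omega'^2/m)$ with $\omega'\le\varepsilon_0$. With probability at least $1-\varepsilon$, the resulting iterate at time $T$ is within $\varepsilon$ of $\mathcal V_S$, where $S$ belongs to the unperturbed run.*

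On bounded sets of weights, such a perturbation changes the loss by $O(\varepsilon_0)$. So the barriers persist on a width-independent neighborhood of our data distribution, which includes distributions with densities.

## 4 How SGD Selects a Basin

We prove Theorem 1 through five lemmas. All proofs are in the appendix.

### 4.1 Removing the Width

The *type* of unit $j$ is $s=\operatorname{sign}w_j(0)$. Put $u_j=s\circ w_j$, where $\circ$ is the entrywise product. As long as $u_j>0$, update (1) reads
$$
a_j\leftarrow(1-\eta\lambda)a_j+\eta\,g_s\cdot u_j,\qquad u_j\leftarrow(1-\eta\lambda)u_j+\eta\,a_jg_s, \tag{2}
$$
$$
g_s=\frac1{2b}\sum_l r(x_l)\,(x_l\circ x_l+s\circ x_l).
$$
Here $f(\pm e_i)=\sum_{s:s_i=\pm1}R_{s,i}$, where $R_s=\sum_{j\text{ of type }s}a_ju_j$. Positive residuals preserve $a_j\ge0$ and $u_j>0$. We may therefore study the system defined by these formulas, provided we show that its residuals stay positive.

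Units of one type undergo the same linear map, so their second moments evolve autonomously. Let $\nu=(1,\dots,1)/\sqrt d$, let $^\perp$ denote projection orthogonal to $\nu$, and put $a^\pm=(a\pm\nu\cdot u)/2$. Summing over the units of type $s$, define
$$
p_s=\sum(a^+)^2,\qquad \phi_s=\frac1{p_s}\sum a^+u^\perp,\qquad 
\zeta_s=\frac1{p_s}\sum\big(a^+a^-,\,(a^-)^2,\,a^-u^\perp,\,u^\perp(u^\perp)^\top\big).
$$
The state $X=(p_s,\phi_s,\zeta_s)_s$ is a Markov chain
$$
X_{t+1}=X_t+\eta\,G(X_t,B_t,\eta)
$$
whose transitions do not depend on $m$. The map $G$ is smooth for small $\eta$. It extends smoothly across $p_s=0$, because a step multiplies $p_s$ by a smooth factor close to one. The *mean flow* is $\dot X=\mathbb E_BG(X,B,0)$.

Set
$$
\Delta=\sum_sp_s-p_*,\qquad v=\sum_sp_s\,s,\qquad z=(\Delta,v,\phi,\zeta).
$$
The states with $z=0$ and $p\ge0$ form a polytope of global minimizers, on which every residual equals $r_*$. Let $\mathcal M$ be the part with $p>0$. Its *center* $X_*$ has uniform $p$. By *vertex* we mean a point of the polytope with $p_{s}=p_{-s}=p_*/2$ for some $s$.

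**Lemma 1.** *(a) At each point of $\mathcal M$, the linearized mean flow is exponentially stable in $z$. Each vertex is linearly stable within the invariant face on which all other masses vanish.*

*(b) Let $\bar X_0$ be the state given by the expected initial moments. The mean flow $\bar X(\tau)$ from $\bar X_0$ converges to $X_*$, and its residuals are bounded below by a positive constant.*

### 4.2 The Drift Along the Minimizers

Gradient descent stops near the center. SGD keeps being displaced, because weight decay leaves nonzero residuals. Define
$$
C=\frac1{p_*}\sum_sp_s\,ss^\top,\qquad \Gamma=(\lambda+k)I+\frac kd\,C.
$$

**Lemma 2.** *Start from a point of $\mathcal M$ or a vertex. Take one step with batch $B$, then follow the mean flow forever. Let $e^{\Lambda_s}$ be the total factor multiplying $p_s$. Then*
$$
\Lambda_s=(\text{an affine function of }s)+\eta^2Q_s^B+O(\eta^3),
$$
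*where $Q_s^B=Q_{-s}^B$ and*
$$
\mathbb E_BQ_s^B=-\frac{\lambda^2}{2b}-\frac{\lambda^3}{2bd}\,s^\top\Gamma^{-1}s .
$$

Types aligned with the large eigenvalues of $C$ thus gain mass, which enlarges those eigenvalues.

To discard the affine term, let $\mathcal Y$ be the space of functions on $\{\pm1\}^d$ orthogonal to the affine functions, and write $[\,\cdot\,]$ for projection onto it. The map $y=[\log p]$ is an analytic diffeomorphism from $\mathcal M$ to $\mathcal Y$. Indeed, the log-partition function is strictly convex and coercive, so each $e^y$ has a unique affine tilt with mass $p_*$ and mean zero. Lemma 2 leads to the slow equation
$$
\dot y=F(y):=-\frac{\lambda^3}{bd}\sum_{i<j}(\Gamma^{-1})_{ij}\,s_is_j. \tag{3}
$$
The field $F$ takes values in $\mathcal Y_2=\operatorname{span}\{s_is_j:i<j\}$, so this subspace is invariant.

**Lemma 3.** *On $\mathcal Y_2$, equation (3) decreases $\log\det\Gamma$. For Lebesgue-almost every initial point in $\mathcal Y_2$, the trajectory comes arbitrarily close to the set of vertices.*

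### 4.3 Leaving the Center and Staying at a Vertex

The center is an equilibrium of (3), and infinitely wide networks arrive exactly there. Their departure is decided by fluctuations that (3) omits. We show that these fluctuations are Gaussian and nondegenerate, so they avoid the null set in Lemma 3.

**Lemma 4.** *Let $\mathcal N_s$ be disjoint open neighborhoods of the vertices, exchanged by coordinate sign flips. With probability tending to one, $X_t$ enters one of them before $T_0$. Until then, its residuals are uniformly within $o(1)$ of those of $\bar X(\eta t)$. If $m\eta\to\infty$, then conditionally on the initialization, each $\mathcal N_s$ is entered before $T_0$ with probability at least $2^{1-d}-o(1)$.*

At a vertex, $C$ has rank one and the restoring force on $v$ degenerates. The analysis on $\mathcal M$ no longer applies, so we construct a supermartingale for the mass of the other types.

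**Lemma 5.** *For every neighborhood $\mathcal N'$ of a vertex and every $\delta>0$, there is a smaller neighborhood $\mathcal N$ with the following property. For all small $\eta$, the chain started at any state in $\mathcal N$ with $p\ge0$ remains in $\mathcal N'$ for $T_1$ steps with probability at least $1-\delta$.*

## 5 Related Work

**Linear mode connectivity.** Entezari et al. (2022) proved a version of their conjecture for one hidden layer at initialization. Ferbach et al. (2024) proved it for mean-field two-layer networks trained by small-step SGD for a bounded time $\eta t$. Our separation occurs later than that horizon. Zhan et al. (2025) analyzed barriers in a teacher–student model. Sharma et al. (2024) distinguished pairwise from simultaneous connectivity, and we refute the weaker, pairwise statement. The closest earlier counterexample known to us is that of Ainsworth et al. (2023). It has width two and hand-chosen weights, and they note that it is consistent with Conjecture 1.

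**Implicit bias of SGD.** Polytopes of optimal ReLU networks, and their non-uniqueness, are described by Mishkin and Pilanci (2023) and Kim et al. (2025). Noise-driven motion along minimizers was studied by Blanc et al. (2020) and Li et al. (2022). Our use of the limit map comes from the latter and from Katzenberger (1991). Their limit theorems cover $O(\eta^{-2})$ steps, over which the infinite-width limit here stays at the center. Collapse toward simpler networks appears in Chen et al. (2023), Wang and Jacot (2023) and Liang et al. (2026). Tsikouras et al. (2026) study how the selected representation depends on initialization.

**Shared representations.** Ziyin and Chuang (2025) show that the minimizers of an SGD-modified loss for deep linear networks have aligned representations. They also observe that weight decay can break alignment between models trained on different views of the data. In our example the data are identical, and the noise is what destroys alignment.

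**Techniques.** We adapt perturbed test functions (Kushner, 1984), the analysis of random escape from an unstable equilibrium (Barbour et al., 2016), and volume arguments from learning in games (Cheung and Piliouras, 2019). The log-determinant is a classical surrogate for rank (Fazel et al., 2003).

## 6 Discussion and Future Work

Width alone does not give SGD a single basin, and equal loss curves do not imply equivalent features. In our example, gradient descent preserves a symmetry of the data and SGD breaks it.

The result has limits. The dataset is designed to have tied minimizers, the network has no biases, batches are sampled with replacement, and training uses weight decay and is long. The radius in Proposition 4 depends on $\eta$ and $T$. Our barrier concerns the loss under permutations, as in Conjecture 1. We do not exclude its reduction by recalibrating the merged model (Jordan et al., 2023; Ito et al., 2026). Nothing here contradicts the low barriers measured on image benchmarks.

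A corrected conjecture must restrict the training time, the noise or the data. It would be useful to know whether the approximate symmetries of natural data produce the same splitting.

## A Appendix

### A.1 Standard Tools

The letters $c,K$ denote positive constants independent of $m$ and $\eta$. We write $\mathbb E_t$ for expectation given the past.

**(T1) Limit maps** (Fenichel, 1979; Falconer, 1983). Suppose a smooth vector field vanishes on a smooth manifold $\mathcal M$, and its linearization is exponentially stable in the normal directions at each point. Then the set $\mathcal U$ of points whose trajectories converge to a point of $\mathcal M$ is open. Convergence is exponential and locally uniform, and the limit is a smooth function on $\mathcal U$.

If $H$ is smooth and vanishes on $\mathcal M$, adjoining a coordinate with velocity $H$ shows that
$$
\chi_H(X)=\int_0^\infty H(X(\tau))\,d\tau
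$$
is smooth on $\mathcal U$. Its derivative along the flow is $-H$.

**(T2) Confinement.** Suppose that, up to a stopping time, $V_t$ has increments of size at most $K\eta$, and has conditional drift at most $-c\eta$ whenever $V_t\ge\varepsilon$. If $V_0\le\varepsilon$, the stopped process exceeds $2\varepsilon$ within $T$ steps with probability at most $Te^{-c'/\eta}$ for small $\eta$. Indeed, for a small constant $\theta$, $e^{\theta V_t/\eta}$ is a supermartingale during each excursion above $\varepsilon$, and we sum over starting times. The bound tends to zero for $T=T_1$.

**(T3) Poincaré linearization** (Arnold, 1988, Chapter 5). If $F$ is analytic, $F(0)=0$ and $DF(0)=\kappa I$ with $\kappa>0$, there is an analytic chart $\psi$ near $0$ with $\psi(0)=0$, $D\psi(0)=I$ and $D\psi\,F=\kappa\psi$.

**(T4) Martingale central limit theorem** (Hall and Heyde, 1980, Corollary 3.1). Suppose an array of martingale differences is bounded by constants tending to zero, and its summed conditional covariances converge in probability to a constant matrix $\Sigma$. Then its sums converge in law to $N(0,\Sigma)$.

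### A.2 Proof of Lemma 1

In the coordinates of Section 4.1, update (2) is
$$
a^\pm\leftarrow(1-\eta\lambda\pm\eta\,\nu\cdot g_s)a^\pm+\tfrac\eta2\,g_s^\perp\cdot u^\perp,\qquad 
u^\perp\leftarrow(1-\eta\lambda)u^\perp+\eta(a^++a^-)g_s^\perp. \tag{4}
$$
Also $R_s=p_s(\nu+\phi_s+L\zeta_s)$ for a fixed linear map $L$. Averaging $g_s$ over batches gives $\bar g_s=\lambda\nu+\alpha+s\circ\beta$, where
$$
\alpha=-\frac1{4d}\Big(\Delta\nu+\sum_sp_s(\phi_s+L\zeta_s)\Big),\qquad
\beta=-\frac1{4d}\Big(\frac v{\sqrt d}+\sum_sp_s\,s\circ(\phi_s+L\zeta_s)\Big). \tag{5}
$$
By (4), the mean flow satisfies
$$
\dot p_s=p_s\ell_s,\qquad \ell_s=2\nu\cdot\alpha+\frac2{\sqrt d}\,s\cdot\beta+\bar g_s^\perp\cdot\phi_s, \tag{6}
$$
$$
\dot\phi_s=-\lambda\phi_s+\bar g_s^\perp+O(|z|^2),\qquad \dot\zeta_s=-D\zeta_s+O(|z|^2). \tag{7}
$$
Here $D$ multiplies the four blocks of $\zeta_s$ by $2\lambda,4\lambda,3\lambda,2\lambda$. The field vanishes on $\{z=0\}$.

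**(a)** In the linearization, $\zeta$ decays autonomously. Each $\phi_s$ with $p_s=0$ is damped and affects no other variable. So we may set $\zeta=0$ and consider only types with $p_s>0$.

Write $\delta$ for first-order variations. Then $\delta R_s=\delta p_s\,\nu+p_s\phi_s$ and $\delta\bar g_{s,i}=-\delta f(s_ie_i)/(2d)$. The quadratic form
$$
\mathcal E=\frac1{4d}\sum_x\delta f(x)^2+\frac\lambda2\sum_sp_s|\phi_s|^2
$$
is positive definite in $(\Delta,v,\phi)$ by (5). By (6) and (7),
$$
\dot{\mathcal E}=-\sum_sp_s\Big(2(\nu\cdot\delta\bar g_s)^2+|\delta\bar g_s^\perp-\lambda\phi_s|^2\Big).
$$
If this vanishes, then
$$
-\frac1{2d}\sum_x\delta f(x)^2=\sum_s\delta\bar g_s\cdot\delta R_s=\lambda\sum_sp_s|\phi_s|^2,
$$
which forces $\mathcal E=0$. Hence $\dot{\mathcal E}$ is negative definite.

**(b)** By symmetry, all types have equal moments along $\bar X$, and $f$ is constant on $\mathcal X$. So $\bar g_s=\rho\nu$ with $\rho=(1-f)/(2\sqrt d)$. Let $p$ and $p'$ be the totals of $(a^+)^2$ and $(a^-)^2$. Then
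$$
f=\frac{p-p'}{2\sqrt d},\qquad \dot p=2(\rho-\lambda)p,\qquad \dot p'=-2(\rho+\lambda)p'.
$$
We start at $f=0$, and $\dot f=-2\lambda$ if $f=1$. Thus $f<1$ and $\rho>0$ at all times, so $p'$ and $u^\perp$ decay exponentially. Since $\dot p=p(p_*-p+p')/(2d)$, we get $p\to p_*$. The residual is positive and tends to $r_*>0$. ∎

### A.3 Proof of Lemma 2

Write $\equiv$ for equality up to an affine function of $s$. At $z=0$, a batch produces $g_s=\lambda\nu+\alpha^B+s\circ\beta^B$, where $\alpha^B$ does not depend on $s$ and
$$
\beta^B=\frac{r_*}{2b}\sum_lx_l,\qquad \mathbb E\,\beta^B(\beta^B)^\top=\frac{\lambda^2}bI.
$$
By (4), the step changes $\log p_s$ by
$$
2\log\big(1+\eta\nu\cdot\alpha^B+\eta\,s\cdot\beta^B/\sqrt d\big)\equiv-\frac{\eta^2}d(s\cdot\beta^B)^2+O(\eta^3). \tag{8}
$$
By Lemma 1(a), the subsequent flow has $z(\tau)=\eta z^B(\tau)+O(\eta^2e^{-c\tau})$, where $z^B$ solves the linearized equations. For the rest of the proof, $\phi,v,\alpha,\beta$ refer to $z^B$. Initially,
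$$
\phi_s=(\alpha^B+s\circ\beta^B)^\perp,\qquad v=\frac{2p_*}{\sqrt d}C\beta^B,\qquad\zeta=0.
$$
Define $\tilde\alpha,\tilde\beta$ by $\dot{\tilde\alpha}=-\lambda\tilde\alpha+\alpha$ and $\dot{\tilde\beta}=-\lambda\tilde\beta+\beta$, starting from $\alpha^B,\beta^B$. Then $\phi_s=(\tilde\alpha+s\circ\tilde\beta)^\perp$. Since $s_i^2=1$, the function $|\tilde\alpha+s\circ\tilde\beta|^2$ is affine in $s$. Therefore
$$
|\phi_s|^2\equiv-(s\cdot\tilde\beta)^2/d. \tag{9}
$$
Only the last term of $\ell_s$ in (6) is not affine. By (7), its integral is $O(\eta^3)$ plus $\eta^2$ times
$$
\int_0^\infty(\dot\phi_s+\lambda\phi_s)\cdot\phi_s=-\tfrac12|\phi_s(0)|^2+\lambda\int_0^\infty|\phi_s|^2. \tag{10}
$$
Combining (8)–(10) gives the claimed expansion, with
$$
Q^B_s=-\frac{(s\cdot\beta^B)^2}{2d}-\frac\lambda d\int_0^\infty(s\cdot\tilde\beta)^2 .
$$
For later use, the coefficient of $s$ in the affine part of $\Lambda_s$ is
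$$
\Lambda^{\rm lin}=\frac{2\eta}{\sqrt d}\Big(\beta^B+\int_0^\infty\beta\Big)+O(\eta^2)=\frac{2\eta\lambda}{\sqrt d}\int_0^\infty\tilde\beta+O(\eta^2). \tag{11}
$$

It remains to find $\tilde\beta$. Because $\sum p_ss=0$ at the base point,
$$
\sum_sp_s\,s\circ\phi_s=p_*(I-C/d)\tilde\beta,\qquad \dot v=\frac{2p_*}{\sqrt d}C\beta . \tag{12}
$$
Hence $v=\frac{2p_*}{\sqrt d}C(\tilde\beta+\lambda\int_0^\tau\tilde\beta)$. Substituting in (5) gives a damped oscillator,
$$
\dot{\tilde\beta}=-\Gamma\tilde\beta-\frac{2k\lambda}d\,C\int_0^\tau\tilde\beta. \tag{13}
$$
In a common eigendirection of $C$ and $\Gamma$, the response $\theta$ to a unit initial value solves $\dot\theta=-\gamma'\theta-c'\int_0^\tau\theta$, where $\gamma'$ is the eigenvalue of $\Gamma$ and $c'\ge0$. The energy $\frac12\theta^2+\frac{c'}2(\int_0^\tau\theta)^2$ falls from $\frac12$ to $0$ at rate $\gamma'\theta^2$. So $\int_0^\infty\theta^2=1/(2\gamma')$, and
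$$
\mathbb E\int_0^\infty\tilde\beta\tilde\beta^\top=\frac{\lambda^2}{2b}\Gamma^{-1}.
$$
This gives the formula for $\mathbb EQ_s^B$. ∎

### A.4 Proof of Lemma 3

Write $y=\sum_{i<j}J_{ij}s_is_j$. This function is even, so the corresponding masses are $p\propto e^y$. Regard
$$
\Psi=-\frac{\lambda^3}{2bk}\log\det\Gamma
$$
as a function of $(C_{ij})_{i<j}$. Equation (3) becomes $\dot J=\nabla\Psi(C(J))$.

The matrix $\partial C/\partial J$ is the covariance of $(s_is_j)_{i<j}$ under $p/p_*$. It is positive semidefinite, which gives $\dot\Psi\ge0$. Moreover, $\nabla^2\Psi\succeq cI$ on the compact set of correlation matrices. Thus
$$
\operatorname{div}F=\operatorname{tr}\Big(\nabla^2\Psi\,\frac{\partial C}{\partial J}\Big)\ge c\sum_{i<j}(1-C_{ij}^2).
$$
Consider the initial points in a fixed ball along whose trajectories this sum always stays at least $\varepsilon$. By Liouville's formula, their volume is multiplied by at least $e^{c\varepsilon\tau}$ in time $\tau$. Since $F$ is bounded, their images lie in a ball of radius $K(1+\tau)$. Their volume is therefore zero.

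So the sum has infimum zero along almost every trajectory. When it is small, every $s_1s_j$ is nearly deterministic, and $p$ concentrates on one antipodal pair. The two masses are equal because $p$ is even. ∎

### A.5 Proof of Lemma 4

Let $\Pi$ be the projection onto $\mathcal Y_2$, and put $\varsigma=\sqrt\eta+m^{-1/2}$. Passing to subsequences, we may assume $\sqrt\eta/\varsigma\to\vartheta\in[0,1]$.

**Step 1: a corrected slow variable.** By (T1) and (6), the $y$-coordinate of the limit of the mean flow is the smooth function
$$
\Phi=[\log p]+\chi_H,\qquad H=[\bar g_s^\perp\cdot\phi_s].
$$
For a smooth function $\varphi$, let $\mathcal B\varphi$ be the coefficient of $\eta^2$ in its expected one-step increment. On compact subsets of $\mathcal U$,
$$
\mathbb E_t\varphi(X_{t+1})-\varphi(X_t)=\eta\dot\varphi(X_t)+\eta^2\mathcal B\varphi(X_t)+O(\eta^3). \tag{14}
$$
We have $\dot\Phi=0$. On $\mathcal M$, Lemma 2 gives $D\Phi\,G(\cdot,B,0)=0$ and $\mathcal B\Phi=F\circ\Phi$. We can therefore define
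$$
Y_t=\Phi(X_t)+\eta\,\chi_{\mathcal B\Phi-F\circ\Phi}(X_t).
$$
By (14),
$$
Y_{t+1}=Y_t+\eta^2F(Y_t)+\xi_{t+1}+O(\eta^3), \tag{15}
$$
where the martingale differences satisfy
$$
\xi_{t+1}=\eta\,D\Phi(X_t)G(X_t,B_t,0)+O(\eta^2)=O(\eta|z_t|+\eta^2).
$$

**Step 2: confinement.** Fix a large $M$. Let $\mathcal K\subset\mathcal U$ be a compact neighborhood of both the trajectory $\bar X$ and $\{X\in\mathcal M:|y|\le M+1\}$. Stop all processes when $X_t\notin\mathcal K$ or $|Y_t|>M$.

On $\mathcal K$, the function $V=\chi_{|z|^2}$ is comparable to $|z|^2$. By (14), its drift is at most $-c\eta V+K\eta^2$. Hence, on the event that the process has not stopped,
$$
\mathbb E|z_t|^2\le K(e^{-c\eta t}+\eta),\qquad \mathbb E|\xi_{t+1}|^2\le K\eta^2(e^{-c\eta t}+\eta). \tag{16}
$$
The law of large numbers gives $X_0\to\bar X_0$. By the Doob and Gronwall inequalities, $X_t$ follows $\bar X(\eta t)$ for $\eta t\le\tau_0$, for any fixed $\tau_0$. Given $\varepsilon>0$, take $\tau_0$ large. Then (T2) keeps $|z_t|\le\varepsilon$ from that time until stopping or $T_1$, with probability tending to one.

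This controls the residuals. It also keeps $X_t$ within $O(\varepsilon+\eta)$ of the point of $\mathcal M$ with coordinate $Y_t$. So, with probability tending to one, stopping before $T_1$ can occur only through $|Y_t|>M$.

By (16) and Doob's inequality, all partial sums of $\xi$ up to $T_0$ are uniformly $o(1)$. Thus, until stopping, $Y$ follows (3) with error $o(1)$ on any interval of $O(\eta^{-2})$ steps before $T_0$. By symmetry $\Phi(\bar X_0)=0$, so $Y_t\to0$ uniformly for bounded $\eta^2t$.

**Step 3: the initial fluctuation.** The initial matrices $\sum_{j\text{ of type }s}u_ju_j^\top$ jointly satisfy a central limit theorem. Its covariance is nondegenerate, because a function that is a quadratic form on each orthant is almost surely constant only if it is zero. By the delta method, $\Phi(X_0)=O(m^{-1/2})$ in probability and
$$
\sqrt m\,\Pi\Phi(X_0)\Rightarrow N(0,\Sigma_0).
$$
To see that $\Sigma_0\ne0$, multiply the expected moments of type $s$ by $1+\varepsilon s_1s_2$. This leaves the outputs of the mean flow unchanged at all times. The limiting masses are therefore multiplied by the same factors, and the derivative of $\Pi\Phi$ in this direction is $s_1s_2\ne0$.

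**Step 4: the minibatch fluctuation.** Let $\Omega(X)$ be the covariance of $\Pi D\Phi(X)G(X,B,0)$. It vanishes to second order on $\mathcal M$. Sum (14) for $\varphi=\chi_\Omega$ over $t<\tau/\eta^2$. The martingale increments in this sum are $O(\eta|z_t|+\eta^2)$, so their total vanishes by (16). With Step 2, we obtain for every $\tau>0$
$$
\frac1\eta\sum_{t<\tau/\eta^2}\operatorname{Cov}_t(\Pi\xi_{t+1})=\sum_{t<\tau/\eta^2}\eta\,\Omega(X_t)+o(1)\;\to\;\chi_\Omega(\bar X_0)+\tau\,\mathcal B\chi_\Omega(X_*). \tag{17}
$$
Both matrices are positive semidefinite. If $\Omega_2$ is the quadratic part of $\Omega$ at $X_*$, then
$$
\mathcal B\chi_\Omega(X_*)=\mathbb E_{B'}\int_0^\infty\Omega_2\big(z^{B'}(\tau)\big)\,d\tau .
$$

We claim that this is nonzero. Evaluate $D\Phi\,G(\cdot,B,0)$ at $X_*+\varepsilon G(X_*,B',0)$, to first order in $\varepsilon$. Since $\nu\cdot g_s$ is affine in $s$, the term $[\log p]$ contributes $\varepsilon[\phi^B_s(0)\cdot\phi_s^{B'}(0)]$. The quadratic part of $\chi_H$ is given by (10). Polarizing (10) and (9), the total is
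$$
2\lambda\varepsilon\Big[\int_0^\infty\phi_s^B\cdot\phi_s^{B'}\Big]=-\frac{\lambda\varepsilon}{d\gamma}\big[(s\cdot\beta^B)(s\cdot\beta^{B'})\big],
$$
because $\Gamma=\gamma I$ at the center. Let $B$ repeat $e_1$ and $B'$ repeat $e_2$. The result is a nonzero multiple of $s_1s_2$. So $\Omega_2(z^{B'}(0))\neq0$, which proves the claim.

Set $\Sigma_1=\chi_\Omega(\bar X_0)+\mathcal B\chi_\Omega(X_*)/(2\kappa)$. Both $\Sigma_0$ and $\Sigma_1$ are invariant under signed coordinate permutations. Sign flips make them diagonal in the basis $s_is_j$, and permutations make their diagonals constant. Each is therefore a positive multiple of the identity on $\mathcal Y_2$.

**Step 5: the exit direction.** Near the center, $p=2^{-d}p_*(1+y+O(|y|^2))$. Differentiating (3) gives $F(0)=0$ and $DF(0)=\kappa\Pi$.

Take the chart $\psi$ on $\mathcal Y_2$ from (T3), with image containing the closed ball of radius $2\varepsilon_1$. We may assume $M$ exceeds the radius of its domain. Put $U_t=\psi(\Pi Y_t)$, and stop also at the first time $t_*$ with $|U_t|\ge\varepsilon_1$. By (15),
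$$
U_{t+1}=(1+\kappa\eta^2)U_t+D\psi(\Pi Y_t)\Pi\xi_{t+1}
+O\big(\eta^2|Y_t|\,|Y_t-\Pi Y_t|+|\xi_{t+1}|^2+\eta^3\big). \tag{18}
$$
Condition on the initialization. By Step 3 and Skorokhod representation, we may treat it as a deterministic sequence with $X_0\to\bar X_0$ and $Y_0/\varsigma$ convergent. Since $F$ takes values in $\mathcal Y_2$, (15) and (16) give
$$
\|Y_t-\Pi Y_t\|_{L^2}\le K\varsigma(1+\eta^2t).
$$
Multiply (18) by $(1+\kappa\eta^2)^{-t-1}$ and sum over $t$.

- The first error has expected total $o(\varsigma)$. This follows from Cauchy–Schwarz and dominated convergence, since $Y_t$ is bounded and tends to zero for bounded $\eta^2t$.
- The other errors have expected total $O(\eta)=o(\varsigma)$ by (16).
- The martingale terms after time $\tau/\eta^2$ have maximal partial sum $O(\sqrt\eta\,e^{-\kappa\tau})$ in $L^2$.
- The earlier martingale terms, divided by $\sqrt\eta$, satisfy (T4) by (17). Their limiting covariance tends to $\Sigma_1$ as $\tau\to\infty$.

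Consequently, after time $\tau/\eta^2$ the vector $\varsigma^{-1}(1+\kappa\eta^2)^{-t}U_t$ is constant up to an error that vanishes on taking our limit and then $\tau\to\infty$. Averaged over the initialization, its limiting law is
$$
N\big(0,(1-\vartheta)^2\Sigma_0+\vartheta^2\Sigma_1\big).
$$
This Gaussian is isotropic and nondegenerate. Since also $Y_t-\Pi Y_t=o(1)$ uniformly up to $T_0$, the exit occurs before the stopping time of Step 2, and
$$
\eta^2t_*=\kappa^{-1}\log(1/\varsigma)+O(1)\le(2\kappa)^{-1}\log(1/\eta)+O(1)
$$
in probability. The exit point $U_{t_*}$ converges in law to the uniform distribution on the sphere of radius $\varepsilon_1$. If $m\eta\to\infty$, then $\vartheta=1$, and this holds conditionally on the initialization.

**Step 6: reaching a vertex.** Let $\mathcal G_s\subset\mathcal Y_2$ be the open set of points whose trajectory under (3) enters $\mathcal N_s$. The complement of $\bigcup_s\mathcal G_s$ is forward invariant, and is null by Lemma 3. The flow is radial in the chart $\psi$, so this complement meets the exit sphere in a null set of the sphere.

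Given $\delta>0$, choose a compact subset of $\bigcup_s\mathcal G_s$ whose interior has limiting exit probability at least $1-\delta$. Its trajectories reach a compact subset of $\mathcal M\cap\bigcup_s\mathcal N_s$ in bounded time, within a bounded region. Choose $M$ larger than that region. By Step 2, the chain follows them and enters some $\mathcal N_s$ by time $t_*+O(\eta^{-2})<T_0$. Now let $\delta\to0$.

Finally, sign flips permute the sets $\mathcal G_s$ transitively and preserve the limiting exit law. Each therefore has exit probability at least $2^{1-d}$. The same argument applied to one $\mathcal G_s$ gives the conditional statement. ∎

### A.6 Proof of Lemma 5

Let the vertex be supported on $\pm s^*$. Write $q_s=p_s$ for the other types, and put
$$
\mu=\sum q_s,\qquad o_s=s\cdot s^*/d,\qquad \hat s=s-o_ss^*,\qquad n=\sum q_s\hat s .
$$
Then $v=v_\parallel s^*+n$, where $v_\parallel=\sum_s p_so_s$. With $z_1=(\Delta,v_\parallel,\phi,\zeta)$, the pair $(z_1,q)$ is a coordinate system centered at the vertex, and $z$ is equivalent to $(z_1,n)$.

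Let $\mathfrak q$ and $\mathfrak z$ be the ideals of smooth functions generated by the components of $q$ and of $z$. A smooth function vanishing on $\{z=0\}$ equals its linear part at the vertex modulo $\mathfrak z^2+\mathfrak{qz}$. The components of $n$ lie in both ideals, so
$$
n\,(\mathfrak z^2+\mathfrak{qz})\subset\mathfrak{qz}^2. \tag{19}
$$

**Step 1: a function that decreases along the mean flow.** The linear part of $\dot z_1$ is $Az_1+A'n$, where $A$ is stable by Lemma 1(a). Also $\dot q_s\in\mathfrak{qz}$. Put $\tilde z=z_1+A^{-1}A'n$. Modulo $\mathfrak z^2+\mathfrak{qz}$, for some matrices $E,E'$,
$$
\dot{\tilde z}=A\tilde z,\qquad \beta=En+E'\tilde z.
$$
To find $n\cdot En$, set $\tilde z=0$ in the linearized equations. Then $\dot z_1=0$, so $\zeta=0$ and $\phi_s=(\alpha+s\circ\beta)^\perp/\lambda$. As in (12), equation (5) becomes
$$
\beta=-\frac v{4d^{3/2}}-\frac k\lambda(I-C/d)\beta,\qquad C=s^*(s^*)^\top.
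$$
Since $n\perp s^*$, we obtain $n\cdot En=-c_1|n|^2$ for a constant $c_1>0$.

Define
$$
P_\pm=\tfrac12\sum_sp_s(1\pm o_s)=\tfrac12(p_*+\Delta\pm v_\parallel),\qquad W_0=\log\frac{P_+P_-}{p_{s^*}p_{-s^*}}.
$$
By (6), with $c_0=4/(p_*\sqrt d)$,
$$
\dot W_0=\sum q_s\Big(\frac{(1+o_s)(\ell_s-\ell_{s^*})}{2P_+}+\frac{(1-o_s)(\ell_s-\ell_{-s^*})}{2P_-}\Big)=c_0\,n\cdot\beta\pmod{\mathfrak{qz}^2}.
$$
By (19), the function $W_1=W_0-c_0\,n\cdot E'A^{-1}\tilde z$ satisfies $\dot W_1=-c_0c_1|n|^2$ modulo $\mathfrak{qz}^2$.

Now restrict to $q\ge0$ and put $\varrho=\mu+|\tilde z|$. There are quadratic forms $H_s$ such that
$$
\dot W_1=-c_0c_1|n|^2+\sum q_sH_s(\tilde z)+O(\mu|n||z|+\varrho\mu|z|^2).
$$
Fix a small $\delta_0>0$. Since $A$ is stable, there are quadratic forms $H_s'$ with $\nabla H_s'\cdot A\tilde z=-H_s-\delta_0|\tilde z|^2$. Set $W=W_1+\sum q_sH_s'(\tilde z)$. Then
$$
W=\frac{2\mu}{p_*}\big(1+O_{\delta_0}(\varrho)\big),\qquad 
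\dot W=-c_0c_1|n|^2-\delta_0\mu|\tilde z|^2+O_{\delta_0}(\mu|n||z|+\varrho\mu|z|^2). \tag{20}
$$
We have $|z|\le K(|n|+|\tilde z|)$ and $\mu|n||\tilde z|\le\sqrt\mu\,(|n|^2+\mu|\tilde z|^2)$. Hence $\dot W\le0$ near the vertex.

**Step 2: the noise also decreases it.** The expected increment of $W$ is smooth and vanishes on the face $q=0$. So for some constants $D_s$,
$$
\mathbb E_tW(X_{t+1})-W(X_t)=\eta\dot W+\eta^2\sum q_s\big(D_s+O_{\delta_0}(\varrho+\eta)\big). \tag{21}
$$
We show that $D_s<0$. Let $\partial_sW$ be the derivative of $W$ in $q_s$ on the face. Differentiating (20) gives, along the mean flow on that face,
$$
\tfrac d{d\tau}\partial_sW+\ell_s\,\partial_sW=-\delta_0|\tilde z|^2+O_{\delta_0}(|\tilde z|^3).
$$
Take one step from the vertex to a point $X'$, and integrate this identity along the flow from $X'$ back to the vertex. This yields
$$
\partial_sW(X')=\frac2{p_*}\exp\Big(\int_0^\infty\ell_s\Big)+O(\delta_0\eta^2)+O_{\delta_0}(\eta^3).
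$$
Differentiating (21) in $q_s$ at the vertex therefore gives
$$
\eta^2D_s=\frac2{p_*}\big(\mathbb Ee^{\Lambda_s}-1\big)+O(\delta_0\eta^2)+O_{\delta_0}(\eta^3), \tag{22}
$$
with $\Lambda_s$ as in Lemma 2.

The flow returns to the vertex, so $\Lambda_{\pm s^*}=0$. Subtracting $\frac{1+o_s}2\Lambda_{s^*}+\frac{1-o_s}2\Lambda_{-s^*}$ from $\Lambda_s$ gives
$$
\Lambda_s=\Lambda^{\rm lin}\cdot\hat s+\eta^2(Q_s^B-Q_{s^*}^B)+O(\eta^3).
$$
Negating the batch exchanges $\Lambda_s$ and $\Lambda_{-s}$. We may thus average the two when taking expectations, which cancels the first term. The eigenvalue of $\Gamma$ is $\lambda+2k$ along $s^*$ and $\lambda+k$ on its orthogonal complement. Lemma 2 gives
$$
\mathbb E\Lambda_s=-\frac{\eta^2\lambda^3|\hat s|^2}{2bd}\Big(\frac1{\lambda+k}-\frac1{\lambda+2k}\Big)+O(\eta^3).
$$
On that complement, (13) gives $\tilde\beta=e^{-(\lambda+k)\tau}\beta^B$. By (11),
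$$
\mathbb E\Lambda_s^2=\frac{4\eta^2\lambda^4|\hat s|^2}{bd(\lambda+k)^2}+O(\eta^3).
$$
Together,
$$
\mathbb Ee^{\Lambda_s}-1=\frac{\eta^2\lambda^3|\hat s|^2}{2bd(\lambda+k)}\Big(\frac{4\lambda}{\lambda+k}-\frac k{\lambda+2k}\Big)+O(\eta^3).
$$
Since $\lambda/k=r_*/f_*\le1/9$, the bracket is at most $\frac25-\frac9{19}<0$. Also $\hat s\ne0$ for $s\ne\pm s^*$. By (22), all $D_s$ are negative once $\delta_0$ is small. Hence $W$ is a nonnegative supermartingale in a fixed neighborhood of the vertex, for all small $\eta$.

**Step 3: trapping.** Let $V_1(\tilde z)$ be a quadratic Lyapunov function for $A$. For small $\varepsilon$, the region $\{\mu\le\varepsilon,\ V_1\le2\varepsilon^2\}$ lies in both that neighborhood and $\mathcal N'$. Within it, the drift of $V_1$ is at most $\eta(-cV_1+K\varepsilon^3)+K\eta^2$.

Start with $\mu\le\varepsilon'$ and $V_1\le\varepsilon^2$. By (T2), the probability of exiting through $V_1$ within $T_1$ steps is $o(1)$. By (20) and the maximal inequality for nonnegative supermartingales, the probability of exiting through $\mu$ is at most $K\varepsilon'/\varepsilon$. Choose $\varepsilon'$ small. ∎

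### A.7 Proof of Theorem 1

Let $\pm S$ label the set $\mathcal V_s$ nearest to $\Theta_{\lceil T_0\rceil}$, breaking ties uniformly. Sign flips preserve the law of training, so $\pm S$ is uniform.

Choose small disjoint neighborhoods $\mathcal N_s'$ of the vertices, and take $\mathcal N_s$ from Lemma 5. By Lemma 4 and the strong Markov property, with probability at least $1-\delta-o(1)$ the chain enters some $\mathcal N_s$ before $T_0$ and stays in $\mathcal N'_s$ until $T_1$. Throughout, its residuals are close to those of $\bar X(\eta t)$. They are thus positive, so the chain describes the actual ReLU network. Shrinking $\mathcal N_s'$ and $\delta$ proves the claim about loss curves.

Near a vertex, the units of the other types have small total squared norm. So do the components $a^-$ and $u^\perp$ of the remaining units. Set all of these to zero and rescale the two surviving groups to mass $p_*/2$. This moves $\Theta_t$ into $\mathcal V_s$ by a distance that vanishes as $\mathcal N'_s$ shrinks, uniformly in $m$. Distinct sets $\mathcal V_s$ are separated uniformly in $m$, so $\pm s=\pm S$.

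If $m\eta\to\infty$, the last part of Lemma 4 gives each value of $\pm S$ conditional probability at least $2^{1-d}-\delta-o(1)$. Let $\delta\to0$. ∎

### A.8 Proof of Theorem 2

For any network, the mean output on $\mathcal X$ is
$$
\bar f=\frac1{2d}\sum_ja_j\|w_j\|_1\le\frac{\|\Theta\|^2}{4\sqrt d},
$$
and $\mathcal L\ge\frac12(1-\bar f)^2$. Thus $\mathcal L+\frac\lambda2\|\Theta\|^2\ge\frac12(1-\bar f)^2+r_*\bar f$. The right side is smallest at $\bar f=f_*$, and every state with $z=0$ attains that value. This proves the global optimality claimed in Sections 3 and 4.1.

The loss and the activations are Lipschitz on bounded sets of weights, uniformly in $m$. By Theorem 1, it suffices to treat $\Theta_A\in\mathcal V_s$ and $\Theta_B\in\mathcal V_{s'}$.

Under any permutation, two matched units have sign vectors that disagree in at least $hd$ coordinates. Let their output weights be $a,a'\ge0$. Their midpoint contributes to $\sum_j a_j\|w_j\|_1$ at most
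$$
\frac{\sqrt d}4\Big((1-h)(a+a')^2+h|a^2-a'^2|\Big)\le\frac{\sqrt d}4(a^2+a'^2)\Big(1-h+\sqrt{(1-h)^2+h^2}\Big).
$$
The inequality is Cauchy–Schwarz, using $(2aa')^2+(a^2-a'^2)^2=(a^2+a'^2)^2$. For $h\le1/2$, the square root is at most $1-h/2$.

Summing over pairs, the midpoint network has $\bar f\le f_*(1-\theta)$ with $\theta=3h/4\le 3/8$. Its loss exceeds that of the endpoints by at least
$$
\tfrac12\big((r_*+\theta f_*)^2-r_*^2\big)=\tfrac12\theta^2+\tfrac12\theta r_*\big(2(1-\theta)-(2-\theta)r_*\big)\ge\tfrac9{32}h^2.
$$

Every row of $Z_A$ is a multiple of $(s\cdot x)_{x\in\mathcal X}$, and $\|Z_A\|_F^2=p_*/2$. Every row of $MZ_B$ is a multiple of $(s'\cdot x)_{x\in\mathcal X}$. These two vectors have squared cosine $(1-2h)^2$, which gives the second bound. The bound on $\|M\|_{\rm op}$ lets us pass from $\mathcal V_{s'}$ to the nearby iterate. ∎

### A.9 Proof of Theorem 3

Full-batch descent is (2) with $g_s=\bar g_s$, and it fixes $\mathcal M$ pointwise. Both runs follow $\bar X(\eta t)$ for bounded $\eta t$, and so come arbitrarily close to $X_*$.

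Near $X_*$, Lemma 1(a) gives a quadratic norm of $z$ that contracts by $1-c\eta$ per step, while $X$ moves by $O(\eta|z|)$. Each run therefore stays near $X_*$ forever, with $|z_t|\le Ke^{-c\eta t}$ and positive residuals. It follows that
$$
\sum_t\eta\,|\bar g_{s,t}-\lambda\nu|\le K,\qquad \sum_t\eta\,|\bar g^A_{s,t}-\bar g^B_{s,t}|\to0.
$$
For $g_s=\lambda\nu$ and small $\eta$, the linear map (2) has operator norm one. So all consecutive products of the update matrices are uniformly bounded. By telescoping, the two runs' products for each type differ by $o(1)$, uniformly in time.

The empirical laws of $\sqrt m\,w_j(0)$ converge to the same Gaussian in quadratic Wasserstein distance. Hence some permutation makes the initial distance $o(1)$. If two matched units have different types, their distance is at least the distance from either one to the coordinate hyperplanes. Such pairs therefore form a vanishing fraction, and by uniform integrability their total squared norm is $o(1)$. The uniform bound on the products controls these pairs, and the comparison of products controls all the others. ∎

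### A.10 Proof of Proposition 4

Couple the perturbed run to the original one. Work on the event that the initial norms are bounded, the original residuals exceed a positive constant up to time $T$, and $\operatorname{dist}(\Theta_T,\mathcal V_S)\le\varepsilon/2$. Constants may now depend on $\eta$ and $T$. Over $T$ steps both runs stay bounded, and each unit grows by at most a constant factor.

Write $a_j(0)=\omega'\tilde a_j/\sqrt m$ with $\tilde a_j$ standard Gaussian. Call unit $j$ *regular* if
$$
\sqrt m\min_i|w_{j,i}(0)|\ge\varepsilon_1\qquad\text{and}\qquad \sqrt m\,|w_j(0)|+|\tilde a_j|\le1/\varepsilon_1.
$$
By the law of large numbers, with probability tending to one as $m\to\infty$, the other units have total initial squared norm at most $e(\varepsilon_1)$, where $e(\varepsilon_1)\to0$ as $\varepsilon_1\to0$.

While the perturbed residuals are positive, $a_j\ge-|a_j(0)|$. While a regular unit also retains its activation pattern, each step leaves $u_{j,i}$ at least
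$$
(1-\eta\lambda)u_{j,i}-\frac{K\varepsilon_0}{\varepsilon_1\sqrt m}.
$$
If $\varepsilon_0/\varepsilon_1^2$ is small enough, then $u_{j,i}\ge c\varepsilon_1/\sqrt m>\varepsilon_0|w_j|$ for $T$ steps, and the pattern persists.

Regular units thus follow (2) up to relative errors $O(\varepsilon_0)$. Induction on $t\le T$ bounds the distance between the runs by $K(\varepsilon_0+\sqrt{e(\varepsilon_1)})$, with $K$ independent of $\varepsilon_0$ and $\varepsilon_1$. Choose $\varepsilon_1$ small and then $\varepsilon_0$ small. The bound keeps the perturbed residuals positive, which closes the induction, and it is at most $\varepsilon/2$. ∎
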